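# ASYMPTOTIC MINIMAX RISK FOR A DISTRIBUTION FUNCTION BASED ON LARGE, PARTLY MEASURED RANKED SETS

Claude

*Autonomous unpublished manuscript*

We find the minimax risk for estimating a continuous distribution function when at most $q\ge2$ units, chosen in any adaptive way, are measured in each of $m$ perfectly ranked sets of size $k$. As $m\to\infty$ and then $k\to\infty$, the risk under integrated squared error is asymptotic to $[1/6+(\log k)^2/(\pi^2(q-1))]/(mk)$, uniformly in $q$. The risk under Kolmogorov distance is also determined, with its exact constant, in terms of a variational problem for the Brownian bridge. In this limit, measuring $q$ units per set is as good as measuring all $k$ if and only if $q/(\log k)^2\to\infty$ for the first loss, and $q/(\log k)^3\to\infty$ for the second.

*Key words and phrases.* Adaptive design, B-inequality, efficiency, Kolmogorov distance, minimax lower bound, ranked set sample.

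## 1. Introduction.

A ranked set of size $k$ is a group of $k$ independent units with a common continuous distribution function $F$. Their order is known without error, but the value of a unit becomes known only when it is measured. Suppose that $m$ independent ranked sets are available, so that there are $N=mk$ units in all. A sampling plan decides which of them to measure.

The balanced plan of McIntyre (1952) measures one unit in each set and uses every rank equally often. For this plan, Stokes and Sager (1988) studied the empirical distribution function, and Kvam and Samaniego (1994) introduced the nonparametric maximum likelihood estimator (NPMLE). Huang (1997) proved that, for fixed $k$, the NPMLE is asymptotically Gaussian and efficient. Dümbgen and Zamanzade (2020) obtained limit theorems for several estimators under unbalanced plans. Plans with several measurements per set were considered by Wang, Chen and Liu (2004) and by Ghosh and Tiwari (2008), as a way to reduce the cost of ranking.

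Huang's theorem leaves no room for a better regular estimator, so any further improvement must come from the plan. The usual intuition, which Huang also gives, attributes the advantage of ranked set sampling to the independence of the measured order statistics. His formula for the Fisher information suggests a different accounting. Measurement accounts for the identity operator, and ranking adds an operator with eigenvalues $(k-1)/(j(j+1))$, $j\ge1$. Ranking thus contributes a total of $k-1$ per measurement, nearly all of it at low frequencies. One may ask whether another plan can increase this total or distribute it better.

In this paper, we answer both questions for large $k$. At high frequencies, each measurement after the first in a set can add about $k$ to the total, and no adaptive choice of the unit adds more. The distance between the measured ranks determines the frequency at which this information arrives. From these facts we derive matching lower and upper bounds for the minimax risk, with exact constants, for every number $q\ge2$ of measurements per set. One consequence is that, for a given number of measurements, the integrated variance in Huang's efficiency bound can be reduced by a factor asymptotic to $\pi^3\sqrt k/(16\log^2k)$, and by no more. In all our results $m\to\infty$ with $k$ fixed, as in Huang (1997), and the limiting risk is then evaluated as $k\to\infty$.

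Bounds on the trace of the Fisher information were used by Barnes, Han and Özgür (2020) for estimation under communication constraints. The Gaussian problem to which our lower bound reduces is close to that of releasing $k$ partial sums under differential privacy. There, Henzinger, Upadhyay and Upadhyay (2023) found the leading term $(\log k)^2/\pi^2$ for the mean squared error of matrix mechanisms, and Bairaktari, Dahl and Larsen (2026) established the order $(\log k)^{3/2}$ for the maximal error. We need the exact constant for the maximal error, for every Gaussian precision matrix of given trace. We obtain it by combining the B-inequality of Cordero-Erausquin, Fradelizi and Maurey (2004) with a multiscale second moment argument of the kind described by Kistler (2015).

## 2. Main results.

A *sampling plan* selects units one at a time, by set and rank, and observes their values. Each selection, and the decision to stop, may depend on the earlier observations and on external randomization. Let $q_i$ be the number of units measured in set $i$. We say that the plan has *order* $q$ if it always satisfies

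$$\sum_{i=1}^m (q_i-1)_+\le m(q-1).$$

This includes all plans with at most $q$ measurements per set. An estimator $\widehat F$ is any measurable function-valued statistic; it need not be monotone.

Let $\|\cdot\|$ be the supremum norm, let $B$ be a standard Brownian bridge and let $\kappa=E\|B\|$. For $2\le q\le k$, put

$$L=\log k,\qquad \sigma^2=\frac{L^2}{\pi^2(q-1)},\qquad \lambda=\sigma\sqrt{2L}.$$

Define

$$\Phi(\lambda)=\inf_w E\sup_{0\le u\le1}\left\{|B(u)|+\frac{\lambda}{\sqrt{w(u)}}\right\},\tag{1}$$

where $w$ ranges over the continuous, strictly positive probability densities on $[0,1]$. Every such $w$ has $\min w\le1$, and $w\equiv1$ is allowed. Hence

$$E\max\{\|B\|,\lambda\}\le\Phi(\lambda)\le\kappa+\lambda.\tag{2}$$

Also, $\Phi$ is nondecreasing and $\Phi(c\lambda)\le c\Phi(\lambda)$ for $c\ge1$. Together with (2), this shows that $\Phi$ is continuous.

**THEOREM 2.1** (Lower bound). *There is a sequence $\eta_k\to0$ with the following property. Let $2\le q\le k$, let $F_0$ be a continuous distribution function and let $\mathscr F$ be any supremum norm neighborhood of $F_0$ in the class of continuous distribution functions. For every sequence of plans of order $q$ and every sequence of estimators,*

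$$\liminf_{m\to\infty}\ \sup_{F\in\mathscr F}\ N\,E_F\int(\widehat F-F)^2\,dF\ \ge\ (1-\eta_k)\left(\tfrac16+\sigma^2\right),\tag{3}$$

$$\liminf_{m\to\infty}\ \sup_{F\in\mathscr F}\ \sqrt N\,E_F\|\widehat F-F\|\ \ge\ (1-\eta_k)\,\Phi(\lambda).\tag{4}$$

**THEOREM 2.2** (Attainment). *There is a sequence $\eta_k'\to0$ such that, for all large $k$ and all $2\le q\le k$, each of the following bounds is achieved by a sequence of estimators and plans with at most $q$ measurements per set:*

$$\limsup_{m\to\infty}\ \sup_F\ N\,E_F\int(\widehat F-F)^2\,dF\ \le\ (1+\eta'_k)\left(\tfrac16+\sigma^2\right),$$

$$\limsup_{m\to\infty}\ \sup_F\ \sqrt N\,E_F\|\widehat F-F\|\ \le\ (1+\eta'_k)\,\Phi(\lambda).$$

*The suprema are over all continuous $F$. For $q\le L^{4/3}$, one nonadaptive plan and one estimator achieve both.*

If all $N$ units are measured, the empirical distribution function has limiting normalized risks $1/6$ and $\kappa$. In the two corollaries, a statement about a limiting risk applies to both the lower and the upper limit.

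**COROLLARY 2.1** (Measurements needed for full efficiency). *Let $2\le q=q(k)\le k$ and $k\to\infty$. The limiting normalized minimax risk over plans with at most $q$ measurements per set tends to $1/6$ under integrated squared error if and only if $q/L^2\to\infty$. It tends to $\kappa$ under Kolmogorov distance if and only if $q/L^3\to\infty$.*

**COROLLARY 2.2** (Free ranking). *Suppose that $n$ measurements may be distributed adaptively over any number of ranked sets of size $k$. As $n\to\infty$ and then $k\to\infty$, the minimax risks under the two losses are asymptotic to*

$$\frac{L^2}{\pi^2nk}\qquad\text{and}\qquad\frac{\sqrt2\,L^{3/2}}{\pi\sqrt{nk}}.$$

**REMARK 2.1.** To compare with the balanced plan, take $F$ uniform. By equation (14) of Huang (1997), the information per measurement in a direction $a$ with $\int a=0$ is

$$\int_0^1a^2\,du+(k-1)\int_0^1\frac{h(u)^2}{u(1-u)}\,du,\qquad h(u)=\int_0^ua.$$

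The primitive $h_j$ of the $j$th orthonormal Legendre polynomial satisfies $u(1-u)h_j''=-j(j+1)h_j$ and $\int h_j^2=1/[2(2j-1)(2j+3)]$. These polynomials therefore diagonalize the information, with eigenvalues $1+(k-1)/(j(j+1))$. With $n$ measurements, the integrated asymptotic variance of the NPMLE is

$$\frac1n\sum_{j\ge1}\frac{j(j+1)}{2(2j-1)(2j+3)\,[j(j+1)+k-1]}\ \sim\ \frac{\pi}{16\,n\sqrt k}.$$

Corollary 2.2 now gives the factor stated in Section 1. Already $q=2$ gives the risk $2L^2/(\pi^2nk)$ to first order, with half as many sets as the balanced plan. These two leading terms cross at a set size of several thousand, and we claim no improvement for the small sets that can be ranked by eye.

**REMARK 2.2.** By (2), $\Phi(\lambda)\sim\lambda$ when $q/L^3\to0$, and $\Phi(\lambda)\to\kappa$ when $q/L^3\to\infty$. The minimization in (1) matters only when $q$ is of order $L^3$. There $w$ describes the allocation of measurements among the quantiles, and $\lambda/\sqrt w$ is the local amplitude of a rapidly oscillating error that is added to the usual Brownian bridge.

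## 3. Proofs.

Unless $m$ or $N$ is mentioned, the symbols $o$ and $O$ refer to $k\to\infty$ and are uniform in $q$.

We begin with the lower bound. It suffices to consider uniform $F_0$. Indeed, if $U$ has a continuous distribution function $G$ on $[0,1]$, then $F_0^{-1}(U)$ has distribution function $G\circ F_0$. Either loss of $\widehat F$ at $G\circ F_0$ is at least that of $\widehat F\circ F_0^{-1}$ at $G$. Write $E_0$ for expectation under the uniform law.

The measured values in a set divide $[0,1]$ into intervals, which we call *gaps*. A gap is *inner* if both endpoints are measured values, and *outer* otherwise. The ranks tell us how many unmeasured units lie in each gap. Under the uniform law and given the data, these units are distributed as ordered uniform samples from their gaps, independently across gaps and sets. This follows by induction on the measurements from the Markov property of order statistics, because every decision depends only on the data already obtained and on the randomization.

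Let $a:[0,1]\to\mathbb R^p$ be bounded, with orthonormal coordinates of mean zero, and put $h_x(u)=\int_0^ux^Ta$ for $x\in\mathbb R^p$. For unit $\nu$, let $z_\nu=a(u)$ if it is measured and has value $u$. Otherwise let $z_\nu$ be the average of $a$ over its gap. Define

$$S=N^{-1/2}\sum_{\nu=1}^Nz_\nu,\qquad H=N^{-1}\sum_{\nu=1}^Nz_\nu z_\nu^T.$$

The first lemma is a version of the usual Bayesian proof of the local asymptotic minimax theorem. It does not require $H$ to converge.

**LEMMA 3.1.** *Fix $k$, $a$, a number $\zeta>0$ and a set $\mathscr P$ of positive definite matrices. Suppose that, under the uniform law, $H+\zeta I\in\mathscr P$ with probability tending to one as $m\to\infty$. Then the left-hand sides of (3) and (4) are at least*

$$\inf_{P\in\mathscr P}E\int_0^1h_X^2\,du\qquad\text{and}\qquad\inf_{P\in\mathscr P}E\|h_X\|,$$

*respectively, where $X\sim\mathcal N(0,P^{-1})$.*

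**PROOF.** All limits in this proof are for $m\to\infty$. For $|\theta|\le N^{1/8}$, let $F_\theta$ have density $1+N^{-1/2}\theta^Ta$. This density tends to $1$ uniformly. Hence $F_\theta\in\mathscr F$ for large $m$, and $dF_\theta$ may be replaced by $du$ in the loss.

Conditioning the likelihood ratio of all $N$ units on the data gives the observed likelihood ratio

$$Q(\theta)=\prod_\nu(1+N^{-1/2}\theta^Tz_\nu)=\exp\{\theta^TS-\tfrac12\theta^TH\theta+O(N^{-1/8})\},$$

uniformly in $\theta$ and in the data. By the conditional Jensen inequality, $E_0Q(\theta)^2\le e^{|\theta|^2}$ and $E_0|S|^2\le p$. Thus the event

$$\Omega=\{|S|\le\log N,\ H+\zeta I\in\mathscr P\}$$

has probability tending to one under every fixed $\theta$.

Give $\theta$ the prior $\mathcal N(0,\zeta^{-1}I)$, conditioned on $|\theta|\le N^{1/8}$. By dominated convergence, the marginal probability of $\Omega$ tends to one. Put $P=H+\zeta I$ and $\mu=P^{-1}S$. The eigenvalues of $P$ lie in a fixed compact subset of $(0,\infty)$. Uniformly on $\Omega$, the posterior density is at least $1-o(1)$ times the $\mathcal N(\mu,P^{-1})$ density on the ball $|\theta-\mu|\le N^{1/8}/2$.

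Let $\mathcal L$ be either $\int(\cdot)^2du$ or $\|\cdot\|$. For $\theta=\mu+x$ we have $\sqrt N(\widehat F-F_\theta)=f-h_x$, where $f$ depends only on the data. Since $\mathcal L$ is convex and even,

$$\mathcal L(f-h_x)+\mathcal L(f+h_x)\ge2\mathcal L(h_x).$$

Integrating over $|x|\le N^{1/8}/2$ shows that, on $\Omega$, the posterior risk is at least $(1-o(1))E\mathcal L(h_X)$. The maximal risk is at least the Bayes risk. □

We now choose $a$. Fix an integer $K\ge2$, and put

$$M=\lfloor k^{1/(K+3)}\rfloor,\qquad \ell=K^{-2},\qquad \mathscr J=\{j\in\mathbb Z:M^2<j\le M^{K+2}\}.$$

Divide $[0,1]$ into $K$ equal *coarse cells*, and into $K^2$ *fine cells* with left endpoints $u_d=(d-1)\ell$. Let $a=(a_{\rm lo},a_{\rm hi})$, where $a_{\rm lo}$ is an orthonormal basis of the mean zero functions that are constant on coarse cells. The vector $a_{\rm hi}$ consists of the functions

$$\sqrt{2/\ell}\,\cos2\pi jt,\qquad\sqrt{2/\ell}\,\sin2\pi jt,\qquad t=(u-u_d)/\ell,$$

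on the $d$th fine cell, extended by zero, for $j\in\mathscr J$ and $2\le d\le K^2-1$. The two end cells are left out. For a matrix $P$, write $P_{\rm lo}$ and $P_{\rm hi}$ for the corresponding diagonal blocks.

**LEMMA 3.2.** *If $k$ exceeds a constant depending only on $K$, then every sequence of plans of order $q$ satisfies the hypothesis of Lemma 3.1 with $\zeta=1/(Kp)$ and*

$$\mathscr P=\{P:\ P_{\rm lo}\le(1+3/K)I,\ \ \operatorname{tr}P_{\rm hi}\le(1+3/K)(q-1)\}.$$

**PROOF.** By Jensen's inequality in each gap, $H$ is bounded above by the conditional expectation of $N^{-1}\sum_\nu a(U_\nu)a(U_\nu)^T$ given the data, where $U_\nu$ is the value of unit $\nu$. This matrix converges to $I$ in mean as $m\to\infty$. This gives the first condition.

For the second, put $A=2M^{K+2}/\ell\le2K^2k/M$, so that $|a_{\rm hi}|^2\le A$. There are at most $mq$ measured units, and they contribute at most $qA/k\le2K^2q/M$ to $\operatorname{tr}H_{\rm hi}$.

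The vector $\int_0^ua_{\rm hi}=-\int_u^1a_{\rm hi}$ vanishes outside $[\ell,1-\ell]$, and its squared length is at most

$$\ell\sum_{j>M^2}\frac{2}{\pi^2j^2}\le\frac{\ell}{M^2}.$$

Hence the average of $a_{\rm hi}$ over any outer gap has squared length at most $K^2/M^2$. The units in outer gaps contribute at most this amount in total.

By Bessel's inequality, the average of $a_{\rm hi}$ over an interval of length $\Delta$ has squared length at most $\min(A,1/\Delta)$. Call a set *regular* if its order statistics satisfy

$$U_{(s)}-U_{(r)}\ge\frac{s-r}{(1+1/K)k}\qquad\text{whenever }s-r\ge k/A.$$

In a regular set, the units in an inner gap between ranks $r$ and $s$ contribute at most

$$\frac{s-r}{N}\min\left\{A,\frac1{U_{(s)}-U_{(r)}}\right\}\le\frac{1+1/K}{m},$$

however that gap was selected. There are at most $m(q-1)$ inner gaps. If $\pi_m$ is the proportion of irregular sets, it follows that

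$$\operatorname{tr}H_{\rm hi}\le(1+1/K)(q-1)+2K^2q/M+K^2/M^2+A\pi_m.$$

The probability that $U_{(s)}-U_{(r)}<y$ equals the probability that a binomial $(k,y)$ variable is at least $s-r$. By Chernoff's inequality, a set is irregular with probability at most $k^2e^{-cM}$, where $c>0$ depends only on $K$. As $m\to\infty$, $\pi_m$ converges to this probability. So for large $k$ we have $\operatorname{tr}H_{\rm hi}\le(1+2/K)(q-1)$ with probability tending to one. Adding $\zeta I$ increases the trace by at most $1/K$. □

**PROOF OF THEOREM 2.1.** Let $P\in\mathscr P$ and $X=(X_{\rm lo},X_{\rm hi})\sim\mathcal N(0,P^{-1})$. Write $h_X=h_{\rm lo}+h_{\rm hi}$ accordingly. The index $d$ ranges over $2,\dots,K^2-1$. On the $d$th fine cell,

$$h_{\rm hi}(u_d+\ell t)=\sqrt\ell\,\{g_d(t)-g_d(0)\},$$

where $g_d$ is a Gaussian trigonometric polynomial of the form considered in Lemma A.2 of the Appendix. The marginal precision matrix of its coefficients is bounded above by the corresponding diagonal block of $P$. Let $\tau_d$ be the trace of that block. Then

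$$\tau=\sum_d\tau_d\le(1+3/K)(q-1).$$

The vector $Y=X_{\rm lo}-E(X_{\rm lo}\mid X_{\rm hi})$ is independent of $X_{\rm hi}$ and has covariance $P_{\rm lo}^{-1}\ge(1+3/K)^{-1}I$. Let $h_Y(u)=\int_0^uY^Ta_{\rm lo}$, and let $B_K$ be the linear interpolation of $B$ at the multiples of $1/K$. A standard normal $Y$ would give $h_Y$ the law of $B_K$. Therefore

$$h_Y\overset{d}{=}(1+3/K)^{-1/2}B_K+\text{an independent centered Gaussian process}.\tag{5}$$

We first prove (3). The function $h_X-h_Y$ is centered and independent of $h_Y$. On the $d$th fine cell it is $\sqrt\ell\,g_d$ plus an affine function. Now $g_d$ is orthogonal to constants, and

$$12\left(\int_0^1(t-\tfrac12)g_d\,dt\right)^2\le\sum_{|j|>M^2}\frac{12}{(2\pi j)^2}\int_0^1g_d^2\,dt\le M^{-2}\int_0^1g_d^2\,dt.$$

Consequently,

$$E\int h_X^2\ge\frac{E\int B_K^2}{1+3/K}+(1-M^{-2})\,\ell^2\sum_dE\int g_d^2.$$

By Lemma A.2 and the Cauchy–Schwarz inequality, the last term is at least

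$$(1-o(1))\frac{(K\log M)^2(1-2\ell)^2}{\pi^2\tau}\ \ge\ (1-o(1))\left(\frac K{K+3}\right)^2\frac{(1-2\ell)^2}{1+3/K}\,\sigma^2.$$

Since $E\int B_K^2\to1/6$ as $K\to\infty$, letting $k\to\infty$ and then $K\to\infty$ proves (3).

We turn to (4). The function $h_{\rm hi}$ vanishes at the ends of all fine cells, so $\|h_{\rm lo}\|\le\|h_X\|$. Being linear on coarse cells, $h_{\rm lo}$ varies by at most $2\|h_X\|/K$ on a fine cell. Let $\rho_d$ and $\mu_d$ be half the range and the midrange of $h_{\rm hi}$ on the $d$th fine cell. Then

$$(1+2/K)\|h_X\|\ge\max_d\{\rho_d+|h_{\rm lo}(u_d)+\mu_d|\}.$$

Both $\mu_d$ and $h_{\rm lo}(u_d)-h_Y(u_d)$ are odd functions of $X_{\rm hi}$, and so have mean zero. Apply Jensen's inequality given $Y$, and then again using (5), to get

$$(1+2/K)E\|h_X\|\ge E\max_d\{E\rho_d+(1+3/K)^{-1/2}|B_K(u_d)|\}.$$

Put $w_d=\tau_d/(\ell\tau)$, so that $\ell\sum_dw_d=1$. By Lemma A.2,

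$$E\rho_d\ge(1-o(1))\frac{\sqrt2\,(K\log M)^{3/2}}{\pi\sqrt{\tau w_d}}.$$

It follows that, with constants $c_K$ that tend to $1$ as $K\to\infty$,

$$E\|h_X\|\ge(c_K-o(1))\,E\max_d\{|B_K(u_d)|+\lambda/\sqrt{w_d}\}.\tag{6}$$

It remains to compare (6) with (1). Consider the step function equal to $w_d$ on the $d$th fine cell and to $K$ on the two end cells. Its integral is $1+2/K$, so it is bounded above by $(1+3/K)w$ for some continuous positive density $w$. Let $\omega_K=\sup_{|u-v|\le1/K}|B(u)-B(v)|$. On the $d$th cell, $|B|\le|B_K(u_d)|+\omega_K$. On the end cells, $|B|\le\omega_K$, and the step function is at least $\min_dw_d$, since $\min_dw_d\le2\le K$. Hence

$$\Phi(\lambda)\le\sqrt{1+3/K}\left[E\max_d\{|B_K(u_d)|+\lambda/\sqrt{w_d}\}+E\omega_K\right].$$

We have $E\omega_K\to0$ as $K\to\infty$, and $\Phi\ge\kappa>0$. Letting $k\to\infty$ and then $K\to\infty$ in (6) proves (4), uniformly in $q$. □

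The construction for Theorem 2.2 rests on the next lemma. Its plan arranges the ranks on a circle and moves around it in steps whose logarithms are nearly uniformly distributed.

**LEMMA 3.3.** *Let $k$ be large and $2\le q\le L^{4/3}$. There are a nonadaptive plan with $q$ measurements per set and an estimator such that $\sqrt N(\widehat F-F)=W_m\circ F$, where the law of $W_m$ does not depend on $F$. As $m\to\infty$, all moments of $\|W_m\|$ are bounded, and $W_m$ converges weakly to a continuous centered Gaussian process $Z$ satisfying*

$$\sup_u\operatorname{Var}Z(u)\le(1+o(1))\sigma^2,\qquad E\|Z\|\le(1+o(1))\lambda.\tag{7}$$

**PROOF.** *Step 1. The plan.* Put $\varepsilon=L^{-1/2}$ and $J=\lfloor\varepsilon k\rfloor$. In each of the first $\lceil\varepsilon m\rceil$ sets, measure $q$ units chosen at random. This gives an i.i.d. pilot sample from $F$. Let $\widetilde F$ be its empirical distribution function.

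Independently for each remaining set, draw steps $b_1,\dots,b_{q-1}$ that are i.i.d. on $\{1,\dots,J\}$ with probabilities proportional to $1/b$, conditioned on $\sum b_i<k$. Draw $R_0$ uniformly from $\{1,\dots,k\}$, and let $R_i\in\{1,\dots,k\}$ be congruent to $R_{i-1}+b_i$ modulo $k$. Measure the units with ranks $R_0,\dots,R_{q-1}$.

Before the conditioning, Markov's inequality bounds the probability of $\sum b_i\ge k/2$ by $O(q\varepsilon/L)=o(1)$. So the law $(p_b)$ of a single step satisfies, uniformly in $b,b'\le J$ and $i\ne l$,

$$p_b=\frac{1+o(1)}{bL},\qquad \Pr(b_i=b,\ b_l=b')\le2p_bp_{b'}.\tag{8}$$

Let $U_i$ be the image under $F$ of the value with rank $R_i$, and put

$$\Delta_i=U_i-U_{i-1}+1_{\{R_i<R_{i-1}\}}.$$

Seen from a randomly chosen one of $k$ uniform points on a circle, the other points are i.i.d. uniform. Hence $U_0$ is uniform and independent of the steps and the $\Delta_i$. The same is then true of each $U_i$. Given the steps, $(\Delta_1,\dots,\Delta_{q-1},1-\sum\Delta_i)$ is Dirichlet with parameters $(b_1,\dots,b_{q-1},k-\sum b_i)$. In particular, $\Delta_i$ has conditional mean $b_i/k$ and conditional variance at most $b_i/k^2$.

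*Step 2. The estimator.* Write $e_j(u)=\exp(2\pi\sqrt{-1}\,ju)$. For $1\le|j|\le J$, define the known constants

$$c_{jb}=E[e_j(\Delta_1)\mid b_1=b]-1,\qquad\Lambda_j=k^2\sum_{b=1}^J\frac{p_b|c_{jb}|^2}{b},\qquad v_{jb}=\frac{k^2\,\overline{c_{jb}}}{b\Lambda_j}.$$

Then $\sum_bp_bv_{jb}c_{jb}=1$. For each set outside the pilot sample, define the mean zero variables

$$\psi_0=U_0-\frac{R_0}{k+1},\qquad\psi_j=\frac1{q-1}\sum_{i=1}^{q-1}v_{jb_i}\,e_{-j}(U_{i-1})\left(\Delta_i-\frac{b_i}k\right).$$

Let $\Psi_j$ be the average of $\psi_j$ over these sets, and let $\widetilde\Psi_j$ be the same average computed with $\widetilde F$ in place of $F$. The estimator is the real function

$$\widehat F(x)=\widetilde F(x)-\sum_{|j|\le J}\widetilde\Psi_j\,e_j(\widetilde F(x)).$$

Write $\widetilde F=F+V\circ F$, where $V$ is a uniform empirical distribution function minus the identity. Let $V_j=\int_0^1Ve_{-j}$ and $\Pi V=\sum_{|j|\le J}V_je_j$. For fixed ranks, $\psi_j$ is a smooth function of $U_0,\dots,U_{q-1}$. Replacing $U_i$ by $U_i+V(U_i)$ changes $\psi_0$ by $V(U_0)$. For $j\ne0$ it changes $\psi_j$ by

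$$\frac1{q-1}\sum_iv_{jb_i}\Big[e_{-j}(U_{i-1})\{V(U_i)-V(U_{i-1})\}+e_{-j}'(U_{i-1})V(U_{i-1})(\Delta_i-b_i/k)\Big],$$

up to an error bounded by $\|V\|^2$ times a constant depending on $k$.

Condition on the pilot sample. By Step 1, the terms containing $e'_{-j}$ have mean zero, and the remaining sum has mean $V_j\sum_bp_bv_{jb}c_{jb}=V_j$. Likewise, $V(U_0)$ has mean $V_0$. The linear terms are conditionally independent across sets and bounded by a constant times $\|V\|$, and $\sqrt m\|V\|$ has bounded moments. Thus, for fixed $k$,

$$\widetilde\Psi_j=V_j+\Psi_j+O(m^{-1})$$

in every $L^r$. Substituting, we obtain, with $u=F(x)$,

$$\widehat F(x)-F(x)=(V-\Pi V)(u)-\sum_{|j|\le J}\Psi_je_j(u)+\text{remainder},$$

where the supremum of the remainder is $O(m^{-1})$ in every $L^r$. This gives the moment bounds. By Donsker's theorem and the central limit theorem, $W_m$ converges weakly to

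$$Z=\sqrt{\frac k{\varepsilon q}}\,(B-\Pi B)-\sqrt{\frac k{1-\varepsilon}}\sum_{|j|\le J}\xi_je_j,\tag{9}$$

where $(\xi_j)$ is a centered Gaussian vector, independent of $B$, with the covariances of $(\psi_j)$.

*Step 3. The variances of the $\psi_j$.* For $j\ne0$, $\psi_j$ is $e_{-j}(U_0)$ times a variable independent of $U_0$. These $\psi_j$ are therefore mutually orthogonal.

Condition on the steps. For $i<l$, put $T=\Delta_i+\dots+\Delta_{l-1}$ and $\beta=b_i+\dots+b_{l-1}$. Given $T$, the variables $\Delta_i$ and $\Delta_l$ are independent, with means $b_iT/\beta$ and $b_l(1-T)/(k-\beta)$. Since $T$ is beta $(\beta,k-\beta)$,

$$\left|E\left[e_j(T)\left(\Delta_i-\frac{b_i}k\right)\left(\Delta_l-\frac{b_l}k\right)\right]\right|\le\frac{b_ib_l}{\beta(k-\beta)}\operatorname{Var}T\le\frac{b_ib_l}{k^3}.$$

This bounds the cross terms in $|\psi_j|^2$. Averaging over the steps and using (8) gives

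$$E|\psi_j|^2\le\frac1{(q-1)\Lambda_j}+2k\left(\frac{\sum_bp_b|c_{jb}|}{\Lambda_j}\right)^2.\tag{10}$$

Let $1\le j\le J$ and $y_b=jb/k$. By (8) and Taylor's formula,

$$\Lambda_j=(1+o(1))\frac{jk}L\sum_{b=1}^J\frac jk\,\frac{|c_{jb}|^2}{y_b^2},\qquad|c_{jb}-(e_1(y_b)-1)|\le\frac{2\pi^2j^2b}{k^2}\le2\pi^2\varepsilon y_b.$$

For large $k$ we thus have $|c_{jb}|\ge3y_b$ whenever $y_b\le1/2$. Counting these terms gives, for an absolute constant $c>0$,

$$\Lambda_j\ge c\,\frac{jk}L\min(1,\varepsilon j).\tag{11}$$

For $L\le j\le J$, the points $y_b$ have spacing at most $\varepsilon$, and $y_J\ge LJ/k\to\infty$. Consider the Riemann sums on bounded intervals and use $\int_0^\infty4\sin^2(\pi y)y^{-2}dy=2\pi^2$. This gives, uniformly in such $j$,

$$\Lambda_j\ge(1-o(1))\,2\pi^2jk/L.\tag{12}$$

By (11), the terms with $|j|<L$ contribute $O(L^{3/2}/k)$ to $\sum_{1\le|j|\le J}\Lambda_j^{-1}$. By (12), the whole sum is then at most $(1+o(1))L^2/(\pi^2k)$.

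Next, $|c_{jb}|\le\min(2,2\pi y_b)$ implies

$$\sum_bp_b|c_{jb}|=O\big(L^{-1}\min(1,\varepsilon j)(1+\log j)\big).$$

By (11), the second term in (10) is $O((1+\log j)^2/(kj^2))$. Since $\sigma\to\infty$ in the present range of $q$,

$$k\sum_{1\le|j|\le J}E|\psi_j|^2\le(1+o(1))\sigma^2+O(1)=(1+o(1))\sigma^2.\tag{13}$$

*Step 4. The bounds (7).* The variance of a uniform order statistic is at most $1/(4k)$, so $kE\psi_0^2\le1/4$. The Fourier coefficients of $B$ with $j\ne0$ are orthogonal, with variances $(2\pi j)^{-2}$. Hence the first term of (9) has variance at most $k/(\varepsilon qJ)=O(L/q)=o(\sigma^2)$. With (13), this proves the first bound in (7).

The same orthogonality relations and the inequality $|e_j(u)-e_j(v)|^2\le4\pi|j||u-v|$ give

$$E(Z(u)-Z(v))^2=O(\sigma^2k|u-v|).$$

On an equally spaced grid of $\lceil kL\rceil$ points, the expected maximum of $|Z|$ is at most $(1+o(1))\sigma\sqrt{2L}$. By Dudley's entropy bound [van der Vaart and Wellner (1996), Corollary 2.2.8], the expected supremum of $|Z(u)-Z(v)|$ over $|u-v|\le1/(kL)$ is $O(\sigma)$. This proves the second bound. □

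**PROOF OF THEOREM 2.2.** If $q\le L^{4/3}$, the result follows from Lemma 3.3 and (2). If $q>L^4$, we may use only $\lfloor L^4\rfloor$ measurements per set, for which $\sigma$ and $\lambda$ already tend to zero. So assume $L^{4/3}<q\le L^4$.

Fix $\delta\in(0,1)$ and a continuous positive density $w$. Put

$$D=\lfloor q/L^{7/6}\rfloor,\qquad k'=\lfloor(1-\delta)k/D\rfloor,\qquad m'=\lfloor(1-\delta)m\rfloor,$$

$$q'_d=\left\lfloor(1-\delta)q\int_{(d-1)/D}^{d/D}w\right\rfloor,\qquad1\le d\le D.$$

Then $D\to\infty$, $\log k'\sim L$ and $q'_d$ is of order $L^{7/6}$. For large $k$, Lemma 3.3 applies to each pair $(k',q'_d)$.

Measure one random unit in each of $\lceil\sqrt m\rceil$ sets. Let $x_d$ be the $d/D$ sample quantile of these values, with $x_0=-\infty$ and $x_D=\infty$. In each remaining set, find the number of units below each $x_d$ by binary search over the ranks. This takes at most $D\lceil\log_2(k+1)\rceil\le\delta q$ measurements per set, for large $k$. It reveals the values at $x_1,\dots,x_{D-1}$ of the empirical distribution function $F^*$ of all the units in these sets.

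Let $F_d$ be the conditional distribution function on the cell $(x_{d-1},x_d]$. Take the first $m'$ sets that have at least $k'$ units in this cell, and select $k'$ of those units at random from each. Given the $x_d$ and all the cell counts, these selections are ranked sets of size $k'$ from $F_d$, independent across sets and cells. Apply Lemma 3.3 to them, with $q'_d$ measurements each, to obtain $\widehat F_d$. No original set receives more than $q$ measurements in all. Define

$$\widehat F(x)=F^*(x_{d-1})+\{F^*(x_d)-F^*(x_{d-1})\}\widehat F_d(x),\qquad x_{d-1}<x\le x_d.$$

If some cell has fewer than $m'$ eligible sets, put $\widehat F=0$. For large $k$, a cell of probability at least $(1-\delta/2)/D$ contains $k'$ or more units of a set with probability at least $1-\delta/2$. Apply Hoeffding's inequality to the sample quantiles and to the numbers of eligible sets. For fixed large $k$, the exceptional event then has probability $O(e^{-c\sqrt m})$ for some $c>0$, so it does not affect the limiting risks. The risks do not depend on $F$.

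On the $d$th cell,

$$\widehat F-F=(1-F_d)(F^*-F)(x_{d-1})+F_d\,(F^*-F)(x_d)+\{F^*(x_d)-F^*(x_{d-1})\}(\widehat F_d-F_d).$$

As $m\to\infty$, $F(x_d)\to d/D$ in probability. Regarded as a function of $t=F_d(x)$, the process $\sqrt N(\widehat F-F)$ therefore converges weakly, jointly in $d$ and with bounded moments, to

$$B_D\left(\frac{d-1+t}D\right)+\alpha Z_d(t),\qquad\alpha^2=\frac k{(1-\delta)k'D^2}.$$

Here $B_D$ is the linear interpolation of $B$ at the multiples of $1/D$, and the $Z_d$ are the limits from Lemma 3.3, independent of $B$. By (7), uniformly in $d$,

$$\sup_t\operatorname{Var}(\alpha Z_d(t))\le\frac{(1+o(1))\sigma^2}{(1-\delta)^3w(d/D)},\qquad E\|\alpha Z_d\|\le\frac{(1+o(1))\lambda}{(1-\delta)^{3/2}\sqrt{w(d/D)}}.$$

For integrated squared error, take $w\equiv1$. Since $B_D$ is a conditional expectation of $B$, we have $E\int B_D^2\le1/6$. The limiting risk is at most $1/6+(1+o(1))(1-\delta)^{-3}\sigma^2$.

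For Kolmogorov distance, Gaussian concentration gives

$$E\max_d\big(\|\alpha Z_d\|-E\|\alpha Z_d\|\big)_+=O(\sigma\sqrt{\log D})=o(\lambda).$$

On each cell, $|B_D|$ is largest at an endpoint, where it equals $|B|$. By uniform continuity of $w$, the limiting risk is at most

$$(1+o(1))(1-\delta)^{-3/2}\,E\sup_u\{|B(u)|+\lambda/\sqrt{w(u)}\}.$$

To obtain uniformity in $q$, it suffices to consider sequences $(k,q)$ along which $\lambda$ has a limit in $[0,\infty]$. If the limit is infinite, take $w\equiv1$ and use (2). Otherwise, take $w$ nearly optimal in (1) at the limiting value and use the continuity of $\Phi$. Since $\delta$ is arbitrary, the theorem follows. □

**PROOF OF THE COROLLARIES.** We have $1/6+\sigma^2\to1/6$ exactly when $q/L^2\to\infty$. Since $\Pr(\|B\|<\lambda)>0$ for every $\lambda>0$, (2) shows that $\Phi(\lambda)\to\kappa$ exactly when $\lambda\to0$, that is, when $q/L^3\to\infty$. This proves Corollary 2.1.

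A plan with $n$ measurements uses at most $n$ sets, which we may number in the order of first use. It is then a plan of order $2$ with $m=n$, and Theorem 2.1 gives the lower bounds in Corollary 2.2. The upper bounds follow from Theorem 2.2 and (2), with $q=\lfloor L\rfloor$ and $m=\lfloor n/q\rfloor$. □

## APPENDIX

Write $\gamma_P$ for the law $\mathcal N(0,P^{-1})$, and let $C$ be a closed convex set with $C=-C$. We use two known inequalities. By Anderson (1955), $P\le P'$ implies $\gamma_P(C)\le\gamma_{P'}(C)$. By the strong B-inequality of Cordero-Erausquin, Fradelizi and Maurey (2004), the function

$$(t_1,\dots,t_p)\mapsto\gamma_I\big(\operatorname{diag}(e^{t_1},\dots,e^{t_p})\,C\big)$$

is log-concave; see also Theorem 12 of Eskenazis, Nayar and Tkocz (2018). The following lemma is a direct consequence of the two.

**LEMMA A.1.** *The function $P\mapsto\gamma_P(C)$ is log-concave on the positive definite matrices.*

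**PROOF.** After a linear change of variables, two given matrices $P_0$ and $P_1$ are both diagonal. For diagonal $P$ we have $\gamma_P(C)=\gamma_I(P^{1/2}C)$. For $0\le s\le1$, the relation $(1-s)P_0+sP_1\ge P_0^{1-s}P_1^s$ and the two inequalities above give

$$\gamma_{(1-s)P_0+sP_1}(C)\ge\gamma_{P_0^{1-s}P_1^s}(C)\ge\gamma_{P_0}(C)^{1-s}\gamma_{P_1}(C)^s.\qquad\square$$

For $x=(x_j,x_j')_{j\in\mathscr J}$, where $\mathscr J=\{j:M^2<j\le M^{K+2}\}$, define

$$g_x(t)=\sum_{j\in\mathscr J}\frac{x_j\sin2\pi jt-x_j'\cos2\pi jt}{\sqrt2\,\pi j}.$$

**LEMMA A.2.** *Fix $K$ and let $M\to\infty$. Uniformly over all positive definite $P$, if $X\sim\gamma_P$, then*

$$E\int_0^1g_X^2\,dt\ge(1-o(1))\frac{(K\log M)^2}{\pi^2\operatorname{tr}P},$$

$$E\,\frac{\max g_X-\min g_X}2\ge(1-o(1))\frac{\sqrt2\,(K\log M)^{3/2}}{\pi\sqrt{\operatorname{tr}P}}.$$

**PROOF.** Each diagonal entry of $P^{-1}$ is at least the reciprocal of the corresponding entry of $P$. By Parseval's identity and the Cauchy–Schwarz inequality,

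$$E\int g_X^2\ge\frac1{\operatorname{tr}P}\left(\sum_{j\in\mathscr J}\frac1{\pi j}\right)^2.$$

This is the first assertion. For the second, we may assume $\operatorname{tr}P=1$ by scaling. Fix $\delta\in(0,1)$, and put

$$r=(1-\delta)\sqrt2\,(K\log M)^{3/2}/\pi,\qquad C=\{x:\max g_x-\min g_x\le2r\}.$$

It suffices to show that $\gamma_P(C)\to0$ uniformly in $P$.

*Step 1. Reduction to a stationary process.* Translation of $t$ by $s$ acts on $x$ by an orthogonal map $O_s$, which rotates the $j$th pair of coordinates through the angle $2\pi js$. The set $C$ is convex, symmetric and invariant under these maps. Average $O_s^TPO_s$ over the multiples $s$ of $1/(2M^{K+2}+1)$ in $[0,1)$. The result is a diagonal matrix of trace $1$, with a common entry $p_j$ for the two coordinates of frequency $j$. By Lemma A.1, replacing $P$ by this matrix does not decrease $\gamma_P(C)$.

By Anderson's inequality, we may also add $1/(jM^{1/4})$ to each $p_j$. We may thus assume that $P$ is diagonal, with

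$$p_j\ge\frac1{jM^{1/4}},\qquad\sum_j2p_j=1+o(1).$$

For $1\le i\le K$, let $\mathscr J_i=\{j:M^{i+1}<j\le M^{i+2}\}$, and let $Y_i$ be the part of $g_X$ with frequencies in $\mathscr J_i$. The $Y_i$ are independent stationary processes on the circle. Their variances $s_i^2$ and correlation functions $\varrho_i$ are given by

$$s_i^2\varrho_i(t)=\sum_{j\in\mathscr J_i}\frac{\cos2\pi jt}{2\pi^2j^2p_j}.$$

Put $T_i=\sum_{j\in\mathscr J_i}2p_j$. The Cauchy–Schwarz inequality gives $s_i\ge(1-o(1))\log M/(\pi\sqrt{T_i})$. In particular, $s_i\ge1$ for large $M$. By convexity of $T^{-1/2}$,

$$\sum_{i=1}^Ks_i\ge(1-o(1))K^{3/2}(\log M)/\pi.\tag{14}$$

Parseval's identity and the lower bound on $p_j$ give

$$\int_0^1\varrho_i^2\,dt\le M^{1/2}\sum_{j>M^{i+1}}j^{-2}\le M^{-i-1/2}.$$

Hence the set $A_i=\{t:|\varrho_i(t)|>M^{-1/8}\}$ has Lebesgue measure at most $M^{-i-1/4}$.

*Step 2. A point at which all the $Y_i$ are large.* Let $z$ be the upper $1/M$ quantile of the standard normal law, so that $z\sim\sqrt{2\log M}$. Let $W$ be the Lebesgue measure of

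$$\{t\in[0,1):Y_i(t)>zs_i\text{ for all }i\}.$$

Then $EW=M^{-K}$ and

$$EW^2=\int_0^1\prod_{i=1}^KG(\varrho_i(t))\,dt,$$

where $G(\varrho)$ is the probability that two standard normal variables with correlation $\varrho$ both exceed $z$. We have $G\le1/M$ and $G(0)=M^{-2}$. Also [Plackett (1954)],

$$G'(\varrho)=\frac{\exp\{-z^2/(1+\varrho)\}}{2\pi\sqrt{1-\varrho^2}}.$$

For $|\varrho|\le M^{-1/8}$, this derivative is $O(z^2M^{-2})$, and so $G(\varrho)=(1+o(1))M^{-2}$.

If $t$ belongs to none of the $A_i$, the integrand is $(1+o(1))M^{-2K}$. If $i$ is the largest index with $t\in A_i$, it is at most $(1+o(1))M^{-i}M^{-2(K-i)}$. Therefore

$$EW^2\le(1+o(1))M^{-2K}(1+KM^{-1/4}),$$

and $\Pr(W>0)\ge(EW)^2/EW^2\to1$.

When $W>0$, we have $\max g_X>z\sum_is_i$, which exceeds $r$ for large $M$ by (14). By symmetry, $\min g_X<-r$ also has probability tending to one. Thus $\gamma_P(C)\to0$, and all the estimates are uniform in $P$. □

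## REFERENCES

ANDERSON, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* **6** 170–176.

BAIRAKTARI, K., DAHL, M. E. and LARSEN, K. G. (2026). The binary tree mechanism is optimal for differentially private continual counting. arXiv:2607.00876.

BARNES, L. P., HAN, Y. and ÖZGÜR, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *J. Mach. Learn. Res.* **21** (236) 1–30.

CORDERO-ERAUSQUIN, D., FRADELIZI, M. and MAUREY, B. (2004). The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *J. Funct. Anal.* **214** 410–427.

DÜMBGEN, L. and ZAMANZADE, E. (2020). Inference on a distribution function from ranked set samples. *Ann. Inst. Statist. Math.* **72** 157–185.

ESKENAZIS, A., NAYAR, P. and TKOCZ, T. (2018). Gaussian mixtures: entropy and geometric inequalities. *Ann. Probab.* **46** 2908–2945. Numbering as in arXiv:1611.04921.

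GHOSH, K. and TIWARI, R. C. (2008). Estimating the distribution function using $k$-tuple ranked set samples. *J. Statist. Plann. Inference* **138** 929–949.

HENZINGER, M., UPADHYAY, J. and UPADHYAY, S. (2023). Almost tight error bounds on differentially private continual counting. In *Proc. ACM–SIAM Symposium on Discrete Algorithms*. arXiv:2211.05006.

HUANG, J. (1997). Asymptotic properties of the NPMLE of a distribution function based on ranked set samples. *Ann. Statist.* **25** 1036–1049.

KISTLER, N. (2015). Derrida's random energy models: from spin glasses to the extremes of correlated random fields. In *Correlated Random Systems: Five Different Methods. Lecture Notes in Math.* **2143**. Springer, Cham.

KVAM, P. H. and SAMANIEGO, F. J. (1994). Nonparametric maximum likelihood estimation based on ranked set samples. *J. Amer. Statist. Assoc.* **89** 526–537.

MCINTYRE, G. A. (1952). A method for unbiased selective sampling, using ranked sets. *Austral. J. Agric. Res.* **3** 385–390.

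PLACKETT, R. L. (1954). A reduction formula for normal multivariate integrals. *Biometrika* **41** 351–360.

STOKES, S. L. and SAGER, T. W. (1988). Characterization of a ranked-set sample with application to estimating distribution functions. *J. Amer. Statist. Assoc.* **83** 374–381.

VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

WANG, Y.-G., CHEN, Z. and LIU, J. (2004). General ranked set sampling with cost considerations. *Biometrics* **60** 556–561.
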